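# Which Network Vector Quantizers Can Be Designed in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-rate vector quantizer design under squared error when one encoder produces $L$ descriptions of a source and each receiver sees a subset of them. The dimension and the rates are part of the input. For multiresolution codes of any depth, we give a deterministic polynomial-time algorithm that comes within $1+\varepsilon$ of the optimal distortion using $O(\varepsilon^{-2}\log(L/\varepsilon))$ extra bits per vector. For every network that is not a disjoint union of multiresolution networks, we show that factor $1.01$ is NP-hard with any constant number of extra bits. For two descriptions, we achieve a constant factor with three extra bits per description.

## I Introduction

A compressed signal often reaches several receivers, each holding a different part of it. The same bits must then serve several clusterings of the data at once. Iterative methods find locally optimal codes for such systems [9, 26]. We ask when a nearly *globally* optimal code can be found efficiently.

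A *network* is a family $\mathcal S$ of nonempty subsets of $\{1,\dots,L\}$, called receivers. An instance consists of a training set $\mathcal T$ of $n$ rational points in $\mathbb R^d$, alphabet sizes $K_1,\dots,K_L$, and weights $\alpha_S\ge0$. A *code* gives each $x\in\mathcal T$ descriptions $m_i(x)\in\{1,\dots,K_i\}$, and gives each receiver $S$ a codeword $c_S(m_S)$ for each value of $m_S=(m_i)_{i\in S}$ that occurs. Its distortion is
$$\sum_{S\in\mathcal S}\alpha_S\,\mathbb E\,\|x-c_S(m_S(x))\|^2,$$
where $\mathbb E$ averages over $\mathcal T$. Let $\Delta$ be the optimal distortion. The basic examples are:

- the *multiresolution* network $\{1\},\{1,2\},\dots,\{1,\dots,L\}$, whose codes are tree-structured quantizers;
- the *two-description* network $\{1\},\{2\},\{1,2\}$;
- the *common-description* network of Gray and Wyner [10], which we write as $\{0,1\},\{0,2\}$.

Effros and Schulman [7] used their data nets to obtain deterministic $(1+\varepsilon)$-approximations for such networks. Their running time contains the factor $(d/\varepsilon)^{O(Td)}$, where $T$ is the number of codewords. It is therefore exponential in the dimension and doubly exponential in the number of bits per vector.

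Some relaxation is needed to reach polynomial time. Already for $L=1$ the problem is APX-hard [1], and there is conditional evidence that nearly exponential dependence on the codebook size is unavoidable [15]. We allow a few extra bits. A code has *overhead* $b$ if its $i$th alphabet has size at most $2^bK_i$ for each $i$, and it is still compared with $\Delta$. The cost is only $b/d$ bits per sample in each description.

For $L=1$, distortion $(1+\varepsilon)\Delta$ is attainable in polynomial time with overhead depending only on $\varepsilon$ [20], following earlier work in [18]. We know of no such result for a larger connected network. Dynamic programming gives optimal *scalar* network quantizers among those with contiguous cells [6, 22]. Pruning optimizes within a given tree [4], and current progressive codecs fit trees to pretrained codebooks [19]. Hierarchical clustering algorithms [17, 23] lose a constant factor in cost. Our first result removes that loss, even when the depth of the tree is part of the input.

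**Theorem 1** *For $0<\varepsilon\le1/2$, the deterministic algorithm of Section III-A designs a multiresolution code of distortion at most $(1+\varepsilon)\Delta$. It adds $O(\varepsilon^{-2}\log(L/\varepsilon))$ bits to the first description and none to the others. Its running time is $(nL/\varepsilon)^{O(\varepsilon^{-3})}$ times a polynomial in the input length.*

Thus, for fixed $\varepsilon$, a header of $O(\log R)$ bits suffices to compete with the best binary tree-structured quantizer of depth $R$, in every dimension.

Call a network *layered* if its receivers can be divided into chains under inclusion, with receivers in different chains disjoint. The chains of a layered network are separate multiresolution problems, so Theorem 1 applies to it. It extends to no other network.

**Theorem 2** *Let $\mathcal S$ be a network that is not layered, and let $b$ be any constant. Given an instance and a number $D$, it is NP-hard to distinguish the case $\Delta\le D$ from the case in which every code of overhead $b$ has distortion greater than $1.01D$.*

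**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. A network has, for every $\varepsilon>0$, a polynomial-time $(1+\varepsilon)$-approximate design algorithm with constant overhead if and only if it is layered.*

For two descriptions, the factor $1.01$ cannot be replaced by an arbitrary constant.

**Theorem 3** *The deterministic polynomial-time algorithm of Section III-B designs a two-description code of overhead $3$ and distortion $O(\Delta)$. The implied constant is absolute.*

The obstacle to Theorem 1 is that an encoding is a sequence of $L$ codewords, and there are too many sequences to search. We show that it suffices to search over pieces of length $O(\varepsilon^{-2})$. The pieces can be chosen separately and joined afterwards, and their rate losses do not accumulate.

The obstacle to Theorem 2 is that the distortion gap must stay fixed as $b$ grows, which is impossible for ordinary clustering. We place each training point on many lines of a Hamming space, so that each receiver has many equally good clusterings. What is hard is to make the choices of two receivers compatible.

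Theorems 1 and 3 are proved in Section III, using lemmas from Section IV. Theorem 2 is proved in Sections V and VI.

## II Preliminaries

Each receiver partitions $\mathcal T$ into *cells*, and the best codeword for a cell is its centroid. We use the following dimension-free set of candidate codewords in place of a data net.

**Lemma 1 ([13])** *Let $Z_k$ be the set of averages of $k$ training points, repetitions allowed. Every cell has a codeword in $Z_k$ whose distortion is at most $1+1/k$ times that of the centroid.*

**Proof:** The average of $k$ independent uniform points of the cell achieves this factor in expectation. □

The remaining notation concerns the multiresolution network. Its $\ell$th receiver, or *level*, has weight $\alpha_\ell$ and at most $N_\ell=K_1\cdots K_\ell$ cells. Set
$$Z=Z_{\lceil1/\varepsilon\rceil},\qquad h=\lceil12/\varepsilon^2\rceil,\qquad \eta=1/\lceil L^4/\varepsilon\rceil .$$

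A *path* is a sequence $c=(c_1,\dots,c_L)$ of points, and $\mathrm{cost}(x,c)=\sum_\ell\alpha_\ell\|x-c_\ell\|^2$. For the analysis, fix an optimal code and move its codewords into $Z$ by Lemma 1. This *reference code* gives each $x$ a path $c^*(x)$, with $\mathbb E\,\mathrm{cost}(x,c^*(x))\le(1+\varepsilon)\Delta$.

A *pattern* is a set $P=\{\ell_1<\dots<\ell_j\}$ of levels with $1\le j\le h$. There are at most $(L+1)^h$ patterns. A *segment* with pattern $P$ is a list $((\ell_1,z_1),\dots,(\ell_j,z_j))$ with $z_i\in\mathbb R^d$. It *starts* at $\ell_1$, *ends* at $\ell_j$, and has *head* $(\ell_1,z_1)$. At a level $\ell\ge\ell_1$ it *prescribes* the last $z_i$ with $\ell_i\le\ell$.

A *route* is a list of segments $s_1,\dots,s_m$ with starting levels $1=a_1<\dots<a_m$, each ending before the next starts. Put $a_{m+1}=L+1$. For $a_j\le\ell<a_{j+1}$, let $c_\ell$ be the point prescribed by $s_j$. The *price* of the route for $x$ is
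$$\sum_{j=1}^m\ \sum_{a_j\le\ell<a_{j+1}}\alpha_\ell\big(\|x-c_\ell\|+\sigma_j\big)^2,\qquad\text{where }\ \sigma_j=2\sum_{i>j}\|x-c_{a_i}\|. \tag{1}$$
The terms $\sigma_j$ will pay for joining the segments.

A *$P$-tree* is a rooted tree of depth $|P|$ whose non-root nodes are labeled by points of $Z$. A node at depth $i-1$ has at most $\min\{n,N_{\ell_i}/N_{\ell_{i-1}}\}$ children, where $N_{\ell_0}=1$. The labels from the root down to a node of depth $i$ spell a segment with pattern $\{\ell_1,\dots,\ell_i\}$. The nonempty cells of the reference code at the levels in $P$ form a $P$-tree, the *reference $P$-tree*.

## III Algorithms

### A The Multiresolution Design Algorithm

1. For each $\ell$, compute an ordinary codebook $Y_\ell$ of size at most $N_\ell$ whose distortion is within an absolute constant $C_0$ of the best possible with $N_\ell$ codewords. This takes deterministic polynomial time [14]. Put
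$$B(x)=4L\sum_\ell\alpha_\ell\sum_{i\ge\ell}\mathrm{dist}(x,Y_i)^2,$$
$$G(x)=\{\infty\}\cup\Big\{j\eta\sqrt{B(x)/\alpha_\ell}\ :\ j=0,\dots,1/\eta,\ \ \alpha_\ell>0\Big\}.$$
Initialize $\mathcal F$ to the set of one-entry segments $(\ell,y)$ with $y\in Y_\ell$.

2. For each pattern $P$, create a *request* $(x,t)$ of weight $B(x)$ for every $x\in\mathcal T$ and $t\in G(x)^{|P|}$. A $P$-tree *serves* $(x,t)$ if it spells a segment with pattern $P$ such that $\|x-z_i\|\le t_i$ for all $i$. Repeat
$$J=(h+1)(L+1)^h(3L/\eta)^h/\eta$$
times: apply Lemma 3 to the requests not yet served, and add to $\mathcal F$ all segments spelled by the resulting tree.

3. Join the segments of $\mathcal F$ into paths by Lemma 4. Assign each $x$ its cheapest path.

4. Turn the assigned paths into a code by Lemma 5.

**Proof of Theorem 1:** We prove the bound $(1+O(\varepsilon))\Delta$. Rescaling $\varepsilon$ then gives the theorem.

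*Distortion.* Step 1 gives every $x$ a route of $L$ one-entry segments, using the nearest point of each $Y_\ell$. Its price is at most $B(x)$ by the Cauchy–Schwarz inequality. For $i\ge\ell$, the distortion of $Y_i$ is at most $C_0$ times that of level $\ell$ of an optimal code. Hence
$$\mathbb E B\le4C_0L^2\Delta. \tag{2}$$

Let $r_\ell=\|x-c_\ell^*(x)\|$, and let $\bar r_\ell$ be the least element of $G(x)$ that is at least $r_\ell$. Call $x$ *satisfied* if, for every pattern $P$, Step 2 serves the request $(x,(\bar r_\ell)_{\ell\in P})$. The reference $P$-tree serves this request.

Fix $P$. Let $w$ be the weight of the requests that the reference $P$-tree serves and Step 2 never serves. By Lemma 3, each of the $J$ rounds serves new weight at least $w/(h+1)$. Since $|G(x)|\le3L/\eta$, the total weight is at most $(3L/\eta)^h\sum_xB(x)$. Therefore $w\le\eta(L+1)^{-h}\sum_xB(x)$. Summing over patterns,
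$$\mathbb E\big[B(x)\,\mathbf 1\{x\text{ is not satisfied}\}\big]\le\eta\,\mathbb EB. \tag{3}$$

Lemma 2 gives each $x$ a route, made of restrictions of $c^*(x)$ to patterns, whose price is $p(x)\le(1+\varepsilon)^3\mathrm{cost}(x,c^*(x))$. If $p(x)>B(x)$, the route from Step 1 is cheaper still.

Suppose instead that $p(x)\le B(x)$ and that $x$ is satisfied. Replace each segment of this route by a segment of $\mathcal F$ serving the corresponding request. Each distance $r$ in (1) is replaced by one of size at most $\bar r$. If $r$ occurs in the term of level $\ell$ and $\alpha_\ell>0$, then $\alpha_\ell r^2\le B(x)$, and so $\sqrt{\alpha_\ell}\,(\bar r-r)\le\eta\sqrt{B(x)}$. The coefficients of the distances in one term sum to less than $2L$. Thus the square root of the price grows by at most $2L^{3/2}\eta\sqrt{B(x)}$, and the new price is at most $p(x)+8L^{3/2}\eta B(x)$.

Unsatisfied points use the route from Step 1. By (2) and (3), the average price of the best route in $\mathcal F$ is at most
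$$(1+\varepsilon)^4\Delta+9L^{3/2}\eta\,\mathbb EB=(1+O(\varepsilon))\Delta .$$
Step 3 loses a factor $(1+2\eta)^L=1+O(\varepsilon)$, and Step 4 loses nothing.

*Rate.* A $P$-tree spells at most $hN_\ell$ segments that end at or before level $\ell$. So $\mathcal F$ has at most $(L+hJ(L+1)^h)N_\ell$ such segments. By Lemmas 4 and 5, the first alphabet grows by a factor of at most
$$L(1+1/\eta)\big(L+hJ(L+1)^h\big)=(L/\varepsilon)^{O(h)},$$
and the other alphabets are unchanged.

*Time.* We have $|Z|\le n^{\lceil1/\varepsilon\rceil}$. Step 2 makes $(L/\varepsilon)^{O(h)}$ calls to Lemma 3, each on $n(L/\varepsilon)^{O(h)}$ requests. Steps 3 and 4 take time polynomial in $|\mathcal F|$ and the input length. □

### B The Two-Description Design Algorithm

View the first description as a *row* and the second as a *column*. Let $\alpha_1\ge\alpha_2$ be the weights of the two side receivers, and let $\alpha_0$ be the weight of the central receiver $\{1,2\}$.

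Replace $\alpha_0$ by $\max\{\alpha_0,\alpha_1\}$. This at most doubles the optimum, because the central partition refines the partition into rows. Requiring all codewords to lie in $\mathcal T$ at most doubles it again, by Lemma 1. Write $\|v\|_i=\sqrt{\alpha_i}\,\|v\|$, so that $\|\cdot\|_2\le\|\cdot\|_1\le\|\cdot\|_0$. Let $B_i(x,\rho)=\{x'\in\mathcal T:\|x-x'\|_i\le\rho\}$.

An *option* for $x$ is a tuple $(c,a,t,\rho)$ in which:

- the *radius* $\rho$ is one of the numbers $\|x-x'\|_i$;
- the central codeword $c$ lies in $B_0(x,\rho)$;
- the row codeword $a$ lies in $B_1(x,\rho)$;
- the *class* $t\le n$ is a power of two.

We use a linear program with nonnegative variables $z_x(c,a,t,\rho)$, $o(c,a,t)$, $y(a)$ and $y'(a)$. It minimizes $\mathbb E\sum\rho^2z_x(c,a,t,\rho)$ subject to
$$\sum z_x=1,\qquad y(\mathcal T)\le K_1,\qquad y'(\mathcal T)\le K_2,$$
$$\sum_\rho z_x(c,a,t,\rho)\le o(c,a,t),\qquad \sum_co(c,a,t)\le t\,y(a),\qquad \sum_{c,t,\rho}z_x(c,a,t,\rho)\le y(a), \tag{4}$$
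$$\sum_{c,a,t}\ \sum_{\rho\le\rho'}t\,z_x(c,a,t,\rho)\le y'(B_2(x,3\rho'))\quad\text{for every radius }\rho'. \tag{5}$$
The rounding combines filtering [18], the consolidation of capacitated facilities [25], and bundling as in fault-tolerant clustering [11].

1. Solve the program. Let $\rho_x$ be the least radius such that the options with $\rho\le\rho_x$ have $z_x$-mass at least $1/2$. Discard the other options, and let $t_x$ be a median class of those that remain.

2. Place mass $4y'$ on $\mathcal T$. While at least one unit remains, find a ball $B_2(x,\rho)$, $x\in\mathcal T$, of least radius that holds at least one unit. Delete one unit from it and create two columns with codeword $x$.

3. For $i=0,1$, scan $\mathcal T$ in order of increasing $\rho_x$. Put $x$ in $A_i$ if $B_i(x,\rho_x)$ is disjoint from the corresponding balls of the points already in $A_i$.

4. Map each $a\in\mathcal T$ to a nearest point $f(a)\in A_1$. For each $w\in A_1$, create $R_w=\lceil4y(f^{-1}(w))\rceil$ rows with codeword $w$.

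5. Give the points of $A_0$ distinct (row, column) pairs as described below, each point being its own central codeword. Encode every training point by the best of these pairs.

**Proof of Theorem 3:** We first show that the program has value at most $4\Delta$. Take the best code with codewords in $\mathcal T$. Within each row, order the nonempty central cells by the distance from the row codeword to their column codewords. Give the $j$th cell the class $t$ with $t\le j<2t$. Let $y,y',o$ count rows, columns and central cells.

A point $x$ with central, row and column codewords $c,a,a'$ uses the class of its cell and the radius $\rho=\max\{\|x-c\|_0,\|x-a\|_1,\|x-a'\|_2\}$. A row has at most $t$ cells of class $t$, which gives (4). The first $t$ cells in the row of $x$ use distinct columns. Their codewords are within $\|x-a\|_2+\|a-a'\|_2\le3\rho$ of $x$, which gives (5). So the value is at most $4\Delta$, and $\mathbb E\rho_x^2\le8\Delta$.

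*Columns.* Step 2 creates at most $8K_2$ columns. By (5), the ball $B_2(x,3\rho_x)$ starts with at least $t_x$ units. Until it holds less than one unit, every chosen ball has radius at most $3\rho_x$, and at least $t_x$ of these choices take mass from it. So at least $2t_x$ columns have codewords in $B_2(x,6\rho_x)$.

*Rows.* For $i=0,1$, every $x$ has some $x'\in A_i$ with $\rho_{x'}\le\rho_x$ and $\|x-x'\|_i\le2\rho_x$. By (4), $y(B_1(x,\rho_x))\ge1/2$. Hence $|A_1|\le2K_1$, and Step 4 creates at most $6K_1$ rows. If $a\in B_1(x,\rho_x)$, then $\|a-f(a)\|_1\le3\rho_x$, so $\|x-f(a)\|_1\le4\rho_x$.

*Pairs.* Each $x\in A_0$ has mass at least $1/4$ on remaining options with $t\le t_x$. Send the mass of each such option to $(f(a),t)$. Different points of $A_0$ use disjoint sets of central codewords, so by (4) the mass reaching $(w,t)$ is at most $tR_w/4$. Scale by four and apply the integrality of bipartite flows. This assigns every $x\in A_0$ to some $(w,t)$ with $t\le t_x$ and $\|x-w\|_1\le4\rho_x$, with at most $tR_w$ points assigned to each $(w,t)$.

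Spread these points over the rows at $w$, so that each row has at most $t$ points of class $t$. Process each row in order of increasing class. A point of class $t$ has fewer than $2t$ predecessors, so one of its $2t_x$ nearby columns is still unused in that row. Give it that column.

An arbitrary $x$ can use the pair of its neighbor $x'\in A_0$, at cost at most $(2^2+6^2+8^2)\rho_x^2$. The distortion is therefore at most $832\Delta$. □

## IV Construction of the Multiresolution Code

This section proves the four lemmas used in Section III-A.

### A Cutting a Path into Segments

The first lemma uses a shifting argument in the manner of [12].

**Lemma 2** *For every point $x$ and path $c$, there is a route whose entries all have the form $(\ell,c_\ell)$ and whose price for $x$ is at most $(1+\varepsilon)^3\mathrm{cost}(x,c)$.*

**Proof:** Let $r_\ell=\|x-c_\ell\|$. Level 1 is the first *record*. After a record $\ell$, the next record is the first later level $\ell'$ with $r_{\ell'}<r_\ell/(1+\varepsilon)$. Keep only the entries at records. Choose $\theta$ uniformly modulo $h$. Start a segment at the first record, and at the $i$th record whenever $i\equiv\theta\pmod h$. Each segment has at most $h$ entries.

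Fix a level $\ell$, and let $r\le(1+\varepsilon)r_\ell$ be the distance at the last record up to $\ell$. The $k$th subsequent record has distance at most $(1+\varepsilon)^{-k}r$, and it starts a segment with probability $1/h$. So the term $\sigma$ added at level $\ell$ in (1) has mean at most $2r/(\varepsilon h)$. Also $\sigma\le4r$ always, since $(1+\varepsilon)^h\ge2$. The mean of $(r+\sigma)^2\le r^2+6r\sigma$ is therefore at most $(1+\varepsilon)r^2$. Sum over levels and take the best $\theta$. □

### B Serving Requests

Here we use the recursive greedy method [2, 3].

**Lemma 3** *Given weighted requests for a pattern $P$, one can find a $P$-tree that serves at least $1/(h+1)$ of the largest weight served by any $P$-tree. The time is $(n|Z|)^h$ times a polynomial in the size of the input.*

**Proof:** Consider a node of height $j$, with the labels from the root down to it fixed. We show by induction that a subtree below it can be found within a factor $j+1$ of optimal. For $j=0$ there is nothing to choose.

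For $j>0$, add the permitted number of children one at a time. For each child, try every label in $Z$, recurse on the requests not yet served, and keep the best result. Let $w$ be the weight finally served and $w^*$ the optimum. Consider the requests that the $i$th optimal child serves and our final subtree does not. Our $i$th child gains at least $1/j$ of their weight. Summing over $i$ gives $w\ge(w^*-w)/j$. □

### C Joining Segments

Points that share a segment may have reached it by different routes. Keeping all of their histories would multiply the number of cells at every junction. We show that a short list of histories per head serves all points at once.

**Lemma 4** *Let $\mathcal F$ be a set of segments that is closed under taking nonempty initial parts and contains a segment starting at level 1. In polynomial time one can construct a set of paths with these properties.*

*A. (Size): The number of distinct prefixes of length $\ell$ is at most $1+1/\eta$ times the number of segments of $\mathcal F$ that end at or before $\ell$.*

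*B. (Cost): For every $x$ and every route in $\mathcal F$, some path has cost at most $(1+2\eta)^L$ times the price of the route.*

**Proof:** For each head $(a,z)$, in order of increasing $a$, we select at most $1+1/\eta$ *histories* $g=(g_1,\dots,g_{a-1})$. A segment $s$ with this head receives a set $\Gamma(s)$ of paths. Each consists of a selected history followed by the points that $s$ prescribes at levels $a,\dots,L$. The output is the union of the sets $\Gamma(s)$.

For $a=1$ the history is empty. For $a>1$, the *candidates* are the prefixes of length $a-1$ of the paths in $\Gamma(s')$, over all $s'\in\mathcal F$ that end before $a$. Define
$$\Psi_a(g;z,\sigma)=\sum_{\ell<a}\alpha_\ell\big(\|z-g_\ell\|+\sigma\big)^2=m_2(g)+2\sigma m_1(g)+\sigma^2A,$$
where $m_k(g)=\sum_{\ell<a}\alpha_\ell\|z-g_\ell\|^k$ and $A=\sum_{\ell<a}\alpha_\ell$. Let $m^*$ be the least value of $m_2$ among candidates, and put $u=\sqrt{Am^*}$. Compute rational numbers $\tilde m_1(g)$ with $\tilde m_1\le m_1\le(1+\eta)\tilde m_1$. For each $j=0,\dots,1/\eta$, select a candidate that minimizes $m_2$ subject to $\tilde m_1\le j\eta u$, if there is one.

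By Cauchy–Schwarz, every unconstrained minimizer of $m_2$ has $m_1\le u$. So the selection for $j=1/\eta$ is such a minimizer. Given any candidate $g$, take the least $j$ with $\tilde m_1(g)\le j\eta u$, or $j=1/\eta$ if there is none. The corresponding selection $g'$ has $m_2(g')\le m_2(g)$ and $m_1(g')\le m_1(g)+2\eta u$. Since $2\sigma u\le m^*+\sigma^2A$,
$$\Psi_a(g';z,\sigma)\le(1+2\eta)\,\Psi_a(g;z,\sigma)\qquad\text{for all }\sigma\ge0. \tag{6}$$

A. We claim that every prefix of length $\ell$ of a path in $\Gamma(s)$ is also a prefix of a path in some $\Gamma(s')$, where $s'$ ends at or before $\ell$. If $s$ starts at or before $\ell$, truncate $s$ and keep the history. Otherwise the prefix lies within the history, which came from a segment with an earlier start, and induction applies. The claim gives the bound.

B. Use the notation of (1), and let $p_j$ be the contribution of $s_1,\dots,s_j$ to the price. We show by induction that some $g\in\Gamma(s_j)$ has
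$$\Psi_{a_{j+1}}(g;x,\sigma_j)\le(1+2\eta)^{j-1}p_j .$$
For $j=1$ this is an equality. Given $g$ for index $j$, let $(a,z)$ be the head of $s_{j+1}$ and put $\rho=\|x-z\|$, so that $\sigma_j=\sigma_{j+1}+2\rho$. The prefix of $g$ is a candidate for this head. By (6) and two uses of the triangle inequality, some selected history $g'$ satisfies
$$\Psi_a(g';x,\sigma_{j+1})\le\Psi_a(g';z,\sigma_{j+1}+\rho)\le(1+2\eta)\Psi_a(g;z,\sigma_{j+1}+\rho)\le(1+2\eta)\Psi_a(g;x,\sigma_j).$$
Continuing $g'$ by $s_{j+1}$ adds exactly $p_{j+1}-p_j$, which completes the induction. For $j=m$ we have $\sigma_m=0$, and the left side is $\mathrm{cost}(x,g)$. □

### D Restoring Fixed Rates

**Lemma 5** *A set of paths with at most $\beta N_\ell$ distinct prefixes of each length $\ell$ can be realized, in polynomial time, by a code with alphabet sizes at most $\beta LK_1,K_2,\dots,K_L$.*

**Proof:** Let the paths be the nodes of level $L$. For $\ell=L-1,\dots,1$, take the nodes of level $\ell+1$ that share a prefix $(c_1,\dots,c_\ell)$. Divide them into batches of size $K_{\ell+1}$, with at most one smaller batch. Give each batch a parent with codeword $c_\ell$. The numbers $M_\ell$ of nodes satisfy $M_\ell\le M_{\ell+1}/K_{\ell+1}+\beta N_\ell$. Hence $M_\ell\le(L-\ell+1)\beta N_\ell$. □

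## V Networks That Are Not Layered

Two networks account for all of the hardness. In the next two theorems all weights equal 1, and $\beta\ge1$ is any constant. An *enlarged* code is one whose alphabets are at most $\beta$ times the prescribed sizes.

**Theorem 4** *For the two-description network, it is NP-hard to distinguish $\Delta\le5$ from the case in which every enlarged code has distortion greater than $5.08$.*

**Theorem 5** *For the common-description network, it is NP-hard to distinguish $\Delta\le25/16$ from the case in which every enlarged code has distortion greater than $1.62$.*

**Proof of Theorem 2:** Put $\beta=2^{bL}$. In each case below, receivers that are not mentioned have weight 0, and descriptions that are not mentioned have $K_i=1$.

Suppose that two receivers $S,S'$ intersect and neither contains the other. Choose one description from each of $S\cap S'$, $S\setminus S'$ and $S'\setminus S$, and place an instance of Theorem 5 on them. Given a code of overhead $b$, append all other descriptions to the common one. The result is an enlarged code of no greater distortion.

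Otherwise any two receivers are nested or disjoint, so the maximal receivers are disjoint. Since $\mathcal S$ is not layered, some maximal receiver contains two disjoint receivers. Choose one description from each of the two, and place an instance of Theorem 4 on these three receivers. Given a code of overhead $b$, append all other descriptions to both chosen ones. Again the result is an enlarged code of no greater distortion. □

Both reductions rest on the following tools.

### A Label Cover

A *game* is a bipartite graph $(U,V,E)$ with label sets $\Sigma_U,\Sigma_V$ and a set of winning label pairs for each edge. Its *value* is the largest fraction of edges won by a labeling. The value also bounds the expected fraction won by a random partial labeling.

**Lemma 6 ([8, 24])** *For every $s>0$ there is an $r$ for which the following is NP-hard. The input is a game on a simple graph with left degree $2^r$, right degree $5^r$, $|\Sigma_U|=6^r$ and $|\Sigma_V|=3^r$. The winning pairs of an edge $e$ are the pairs $(\sigma,\pi_e(\sigma))$, for a surjection $\pi_e$. The task is to distinguish:*

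*YES: there are $3^r$ labelings, each winning every edge, that together give each right vertex each label exactly once.*

*NO: the value is at most $s$.*

**Proof:** By [8], for some $\gamma>0$ it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a $\gamma$ fraction of the edges monochromatic. Let the left player properly color the ends of an edge, and let the right player color one of its endpoints. They win if they agree. In the second case the value is at most $1-\gamma/2$, so by [24] the $r$-fold repetition has value at most $s$ for some constant $r$. In the first case, shift a proper coloring cyclically and independently in each of the $r$ coordinates. □

As in [16], we will extract short lists of labels from a good solution and then sample from the lists.

### B Lines in Hamming Space

Embedding a covering problem in Euclidean space is a standard route to hardness of clustering [1, 5]. We need an embedding whose gap does not depend on the number of labels.

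A *Hamming space* is a disjoint union of finite product sets, called components. The distance between two points of one component is the number of coordinates in which they differ. Between components it is infinite. A *line* is obtained by letting one coordinate, its *direction*, vary. Three points at pairwise distance exactly 1 lie on a line.

Represent each symbol by a unit vector with four entries equal to $1/2$, two in positions shared by all symbols and two in private positions. Take tensor products over the coordinates, and use orthogonal spaces for different components. This gives a map $\psi$ with
$$\langle\psi(a),\psi(a')\rangle=2^{-\mathrm{dist}(a,a')}.$$
Our components have constant size, so $\psi$ is computable in polynomial time.

From now on we write $p$ for a training point and $t_p$ for its vector. Given a partition, a *random cell pair* $(p,p')$ consists of a uniform point $p$ and a uniform point $p'$ of the same cell. The least distortion achievable with the partition is
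$$\mathbb E\|t_p\|^2-\mathbb E\langle t_p,t_{p'}\rangle. \tag{7}$$

**Lemma 7** *Consider a partition of $n$ points into at most $N$ cells.*

*A. If each point is related to at most $k$ points, then a random cell pair is related with probability at most $kN/n$.*

*B. Suppose that certain pairs are called collinear, and that each collinear pair determines a set containing the pair and every point collinear with both of its members. Let $\nu$ be the probability that a random cell pair is not collinear. Then one can choose at most one such set per cell so that at least $(1-3\nu)n$ points lie in the set chosen for their cell.*

**Proof:** A. A cell $C$ contributes at most $(|C|/n)(k/|C|)$.

B. Let $\nu_C$ be the corresponding probability within the cell $C$. Three independent points of $C$ are pairwise collinear with probability at least $1-3\nu_C$. If this is positive, fix the best choice of the first two points. Their set contains at least that fraction of $C$. Now average over cells. □

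We call the chosen set the *principal line* of its cell.

## VI Proofs

### A Two Descriptions

**Proof of Theorem 4:** The constants are chosen in this order: $W$ large in terms of $\beta$, then $s$ small, and finally a large power of two $q$.

*The game.* Take a game from Lemma 6. Replace each left vertex by $2^r$ copies and each right vertex by $5^r$ copies, joining all copies of adjacent vertices. The graph is now simple and regular of degree $\kappa=10^r$, and the value is unchanged. Pad $\Sigma_V$ with labels that never win, so that both sides use one label set $\Sigma_0$.

Let $\Sigma=\Sigma_0\times\{\pm1\}$ and $k=|\Sigma|$. For each edge $e$ define
$$m_e\big((\sigma,\zeta),(\tau,\zeta')\big)=1-\zeta\zeta'\,\mathbf 1\{(\sigma,\tau)\text{ wins }e\}.$$
This $k\times k$ matrix has entries in $\{0,1,2\}$, and each of its rows and columns sums to $k$. From now on labels lie in $\Sigma$, and the winning pairs of $e$ are the zeros of $m_e$. The value is again unchanged.

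*The instance.* Let $\Omega=\mathbb F_q^{k^2}$, with its positions divided into $k$ blocks of length $k$ indexed by $\Sigma$. For each $e$, choose a permutation $\phi_e$ of the positions that carries exactly $m_e(\sigma,\tau)$ positions of block $\sigma$ into block $\tau$. Identify the additive group of $\Omega$ with that of the field of order $Q=q^{k^2}$.

There is one training point $p=(e,i,j,x)$ for each $e=(u,v)\in E$ and $i,j,x\in\Omega$. Its left and right *views* are
$$(u,i,x)\qquad\text{and}\qquad(v,j,\phi_ex+ij).$$
The views form a Hamming space. The first two entries name the component, and the $k$ blocks of the last entry are the coordinates. Let $t_p$ be the sum of the images of the two views under $\psi$ and a private unit vector orthogonal to everything else. Thus $\|t_p\|^2=3$.

A line *carries* $p$ if it contains a view of $p$. Each view belongs to $\kappa Q$ points, so each line carries $\Lambda=\kappa Qq^k$ points. Set $K_1=K_2=n/\Lambda$.

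*YES case.* Fix a labeling that wins every edge. The row of $p$ is the line through its left view in the direction of the label of $u$. Its column is defined in the same way on the right. This uses $n/\Lambda$ rows and $n/\Lambda$ columns. By (7), each side distortion is at most $5/2$.

Two points in the same row and column have the same $e,i,j$. If the labels on $e$ are $\sigma$ and $\tau$, then $x-x'$ is supported in block $\sigma$ and $\phi_e(x-x')$ is supported in block $\tau$. Since $m_e(\sigma,\tau)=0$, we get $x=x'$. The central distortion is therefore zero, and $\Delta\le5$.

*NO case: the side receivers.* Fix an enlarged code with side distortions $D_1,D_2$ and central distortion $D_0$. Call a pair of points *special* if they share a view or share $(e,i,j)$. Each point forms a special pair with at most $3\kappa Q$ points, itself included.

A pair that is not special has views at finite distance on at most one side. Call it *collinear* if that distance is 1. Collinear pairs have inner product $1/2$, and other non-special pairs have inner product at most $1/4$.

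Let $\nu_1,\nu_2$ be the probabilities that a random cell pair is not collinear, for the rows and for the columns respectively. By (7) and Lemma 7A,
$$D_1+D_2\ge5+\frac{\nu_1+\nu_2}{4}-\frac{18\beta}{q^k}. \tag{8}$$

Among three pairwise collinear points, two of the pairs are collinear on the same side. All three views on that side then lie in one component, so the third pair is collinear on that side too. Hence one line carries all three points, and Lemma 7B applies. Call a point *good* if it is carried by the principal lines of both its row and its column. At most $3(\nu_1+\nu_2)n$ points are not good.

*NO case: the central receiver.* For a line $\lambda$, let $w(\lambda)$ count the rows and columns that have $\lambda$ as principal line. Then $\sum_\lambda w(\lambda)\le2\beta n/\Lambda$. Call a view *light* if the lines through it have total $w$ at most $W$. Call a point light if both of its views are. By Markov's inequality, at most $2\beta n/W$ points are not light.

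Consider a central cell that contains a good light point $p$. Let $\lambda,\lambda'$ be the principal lines of its row and column, so that $w(\lambda),w(\lambda')\le W$.

**Case 1. At least $q$ points are carried by both $\lambda$ and $\lambda'$.** Each point is carried by $2k$ lines, so there are at most $4k^2n/q$ such ordered pairs of lines. Each pair accounts for at most $W^2$ cells.

**Case 2. Fewer than $q$ points are carried by both.** The two lines are on opposite sides, since otherwise both would carry the $\kappa Q$ points that share a view with $p$. Let $\sigma$ and $\tau$ be the left and right directions. Then $m_e(\sigma,\tau)=0$, since otherwise varying one position of $x$ would give $q$ points carried by both lines.

To count the points that arise in Case 2, let $f_\sigma(a)$ indicate that the view $a$ is light and that the line through $a$ in direction $\sigma$ is principal. The fraction of such points is at most
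$$\mathbb E_{e}\sum_{m_e(\sigma,\tau)=0}\mathbb E_{i,j,x}\ f_\sigma(u,i,x)\,f_\tau(v,j,\phi_ex+ij). \tag{9}$$
For uniform $(i,x)$, the $Q$ variables $\phi_ex+ij$, $j\in\Omega$, are uniform and pairwise independent. So $\mathbb E_jf_\tau(v,j,\phi_ex+ij)$ has variance at most $1/Q$. The inner expectation in (9) is therefore at most $\bar f_\sigma(u)\bar f_\tau(v)+Q^{-1/2}$, where bars denote averages over the views at a vertex.

At each vertex $\sum_\sigma\bar f_\sigma\le W$, so the numbers $\bar f_\sigma/W$ define a random partial labeling. Hence (9) is at most $W^2s+k^2Q^{-1/2}$.

Every remaining nonempty central cell contains a point that is not good or not light. In all, there are at most $(3\nu_1+3\nu_2+\xi)n$ nonempty central cells, where
$$\xi=2\beta/W+4k^2W^2/q+W^2s+k^2Q^{-1/2}.$$
The private coordinates alone give a cell $C$ total squared error at least $|C|-1$. Thus $D_0\ge1-3(\nu_1+\nu_2)-\xi$. Since $D_0\ge D_0/12$, combining this with (8) gives
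$$D_0+D_1+D_2\ge5+\frac{1-\xi}{12}-\frac{18\beta}{q^k}.$$
For suitable $W$, $s$ and $q$, this exceeds $5.08$. □

### B A Common Description

**Proof of Theorem 5:** Choose $W$ large in terms of $\beta$, then $s$ small, then $m\ge2$ large. Terms $o(1)$ tend to zero as the game grows. We may assume that the game is large, by taking disjoint copies.

*The game.* Take a game $(U_0,V,E_0)$ from Lemma 6. In the spirit of fortification [21], replace the left side by $U=U_0^m$. A tuple $u$ has one edge for each original edge at each of its $m$ entries. Its labels are $m$-tuples of original labels, and an edge tests the relevant entry. Write $E,\Sigma_U,\pi_e$ for the new edges, left labels and surjections, and $\kappa=m2^r$ for the new left degree.

The YES property is preserved. So is the NO property, because an original left vertex can insert itself at a random position of a random tuple. Only an $o(1)$ fraction of tuples have two edges to the same right vertex.

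For a random edge $(u,v)$ and any function $g$ on $V$, the quantity $\mathbb E[g(v)\mid u]$ is an average of $m$ independent variables, each of variance at most $\mathbb Eg^2$. Hence, for every function $f$ on $U$,
$$\mathbb E\,f(u)g(v)\le\mathbb Ef\,\mathbb Eg+\sqrt{\mathbb Ef^2\,\mathbb Eg^2/m}. \tag{10}$$

*The instance.* For $u\in U$, let $G_u$ be the set of pairs $(e,\tau)$ with $e$ an edge at $u$ and $\tau\in\Sigma_V$. For $\sigma\in\Sigma_U$, let $G_{u,\sigma}=\{(e,\pi_e(\sigma)):e\text{ at }u\}$. The Hamming space has one component for each $u$, namely
$$\prod_{\sigma\in\Sigma_U}\mathbb F_2^{G_{u,\sigma}} .$$
Regard each factor as a subspace of $\mathbb F_2^{G_u}$. The training points are the elements $p=(p_\sigma)_\sigma$ for which $\sum_\sigma p_\sigma$ is a standard basis vector. If that vector is indexed by $(e,\tau)$ with $e=(u,v)$, we say that $p$ *lies over* $(e,\tau)$ and has *type* $(v,\tau)$.

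The sum map is linear and onto, because every $\pi_e$ is onto. So the same constant number $M$ of points lies over each $(e,\tau)$, and $n=|E||\Sigma_V|M$. Let $t_p$ be $\psi(p)$ plus a vector of length $1/4$ in a new coordinate reserved for the type of $p$. Thus $\|t_p\|^2=17/16$. Set
$$K_0=|\Sigma_V|,\qquad K_1=|U|M,\qquad K_2=|V|.$$

Call two training points *collinear* if their Hamming distance is 1. If they differ in coordinate $\sigma$, their difference there is a nonzero sum of two basis vectors, so both points lie over $G_{u,\sigma}$. Conversely, take a line in direction $\sigma$ through a point lying over $G_{u,\sigma}$. It contains exactly $\kappa$ training points, one over each element of $G_{u,\sigma}$.

*YES case.* The common description of a point of type $(v,\tau)$ names the unique labeling that gives $v$ the label $\tau$. If that labeling gives $u$ the label $\sigma$, then the point lies over $G_{u,\sigma}$. Description 1 names its line in direction $\sigma$. All $\kappa$ training points of that line have the same common description, so $|E|M/\kappa=K_1$ values suffice. Description 2 names $v$. By (7), the two distortions are at most $9/16$ and $1$.

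*NO case: the two receivers.* Fix an enlarged code, with distortions $D_1$ at receiver $\{0,1\}$ and $D_2$ at receiver $\{0,2\}$.

Receiver $\{0,1\}$ has at most $\beta^2n/\kappa$ cells. Let $\nu$ be the probability that its random cell pair is not collinear. Collinear points have different types, and hence inner product $1/2$, except over the $o(1)$ fraction of exceptional tuples. Other pairs of distinct points have inner product at most $5/16$. By Lemma 7A, the two points coincide with probability at most $\beta^2/\kappa$. So
$$D_1\ge\frac9{16}+\frac{3\nu}{16}-\frac{\beta^2}{\kappa}-o(1). \tag{11}$$

Receiver $\{0,2\}$ has at most $\beta^2|\Sigma_V||V|$ cells. By Lemma 7A, its random cell pair lies in one component with probability at most $\beta^2|\Sigma_V||V|/|U|=o(1)$. Let $\nu'$ be the probability that the two types differ. Then
$$D_2\ge1+\frac{\nu'}{16}-o(1). \tag{12}$$

Give the cells of the first receiver principal lines by Lemma 7B. Give each cell of the second receiver a *principal type*, its most frequent one. That type has frequency at least the probability that two points of the cell agree in type. Call a point *good* if it lies on the principal line of its first cell and has the principal type of its second. At least $(1-3\nu-\nu')n$ points are good.

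*NO case: counting good points.* Fix a value of the common description, and consider only the cells with that value. Let $Mw_{u,\sigma}$ be the number of their principal lines in component $u$ with direction $\sigma$, and put $w_u=\sum_\sigma w_{u,\sigma}$. Let $\Lambda_v$ be the set of $\tau$ for which $(v,\tau)$ is one of their principal types, and put $w_v=|\Lambda_v|$. The alphabet bounds give $\mathbb Ew_u\le\beta$ and $\mathbb Ew_v\le\beta$.

The number of good points in these cells that lie over an edge $e=(u,v)$ is at most $M$ times
$$\min\Big\{w_v,\ \sum_{\sigma:\,\pi_e(\sigma)\in\Lambda_v}w_{u,\sigma}\Big\}. \tag{13}$$

First consider edges with $w_u,w_v\le W$. Label such a $u$ by $\sigma$ with probability $w_{u,\sigma}/W$, and such a $v$ by each element of $\Lambda_v$ with probability $1/W$. This shows that these edges contribute at most $W^2s$ to the mean of (13).

On the other edges, bound (13) by $\sqrt{w_uw_v}$. Apply (10) with $f=\sqrt{w_u}\,\mathbf 1\{w_u>W\}$ and $g=\sqrt{w_v}$. Since $\mathbb Ef\le\beta/\sqrt W$, the edges with $w_u>W$ contribute at most $\beta^{3/2}/\sqrt W+\beta/\sqrt m$. The same bound holds for the edges with $w_v>W$. So the mean of (13) is at most
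$$\xi=W^2s+2\beta^{3/2}/\sqrt W+2\beta/\sqrt m .$$

The common description takes at most $\beta|\Sigma_V|$ values, so at most $\beta\xi n$ points are good. Hence $3\nu+\nu'\ge1-\beta\xi$. With (11) and (12), this gives
$$D_1+D_2\ge\frac{25}{16}+\frac{1-\beta\xi}{16}-\frac{\beta^2}{\kappa}-o(1).$$
For suitable $W$, $s$ and $m$, and large games, this exceeds $1.62$. □

## VII Discussion

### A Hierarchical Clustering

Theorem 1 also applies when only the number of clusters at each level is prescribed, and not the number of children of each cluster. Round the prescribed numbers up to powers of two. By Lemma 5, every admissible hierarchy is then a multiresolution code once $K_1$ is multiplied by $L$.

So for any weighted sum of the $K$-means costs of $L$ nested clusterings, one can come within $1+\varepsilon$ of the best hierarchy in polynomial time. The output has $(L/\varepsilon)^{O(\varepsilon^{-2})}$ times as many clusters per level.

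### B Limits of the Results

The exponent in Theorem 1 is too large for practical use. We do not know whether it can be made independent of $\varepsilon$, or whether the overhead must grow with $L$.

Theorem 2 uses instances of large dimension and rules out only constant overhead. It leaves open how fast the overhead must grow with the rate. The best factor attainable for two descriptions with constant overhead, which lies between the bounds of Theorems 3 and 4, is also open.
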